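# Sampling the Better Point: Geometry-Free Evaluation Bounds and Pure Adaptive Search in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective bound conditional Gaussian process assumes that some location improves on the best observed value, and estimates that location by maximum likelihood. We ask what happens if the location is instead drawn from its posterior and evaluated. With a truncated normal prior on its value, this gives a rule with no tuning parameter. We analyze it for noiseless observations of a Gaussian process on $[0,1]^d$ with a known kernel. First, for the squared exponential kernel and Matérn kernels with smoothness $\nu>1$, the rule reaches the exact maximizer of *any* set of $N$ points in $\mathrm{polylog}(N)$ expected evaluations. The constants depend only on the kernel and $d$, and not on the spacing of the points or the gaps between their values. Second, on the whole cube, for the squared exponential kernel and Matérn kernels with $\nu>\max(2,d/2)$, almost surely all but a vanishing fraction of the evaluations set a new record. The set of better points then has volume $e^{-(1+o(1))n}$ after $n$ evaluations, exactly as in pure adaptive search. For $2<\nu<d/2$, the fraction of records tends to zero. In contrast, evaluating the maximum likelihood location can take all $N$ evaluations, already for $d=1$ and $1<\nu<2$.

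## 1. Introduction

Bayesian optimization searches for the maximum of an expensive function by placing a Gaussian process (GP) prior on it and choosing each evaluation from the posterior. The objective bound conditional GP (OBCGP) of Jeong and Kim (2021) adds a location $x_M$ whose value is assumed to exceed the best observed value $l_p$. That work fits $x_M$ by maximum likelihood and passes the resulting surrogate to a standard acquisition function. In its first example, the selected query falls close to the fitted $x_M$.

This suggests dropping the acquisition function and evaluating $x_M$ itself. We call the rule that draws $x_M$ from its posterior *better-point sampling* (BPS), and we ask two questions. For how many evaluations does a better point continue to exist? How often is the sampled point actually better?

Existing guarantees answer neither question. Jeong and Kim (2021), following Srinivas et al. (2010), bound cumulative regret. Iwazaki (2025) and Wang et al. (2026) obtain noiseless simple regret $n^{-\nu/d}$, up to logarithms, for objectives in a Matérn reproducing kernel Hilbert space. For sample paths, de Freitas et al. (2012) obtain regret $\exp(-\tau n/(\log n)^{d/4})$ with a prescribed confidence, for smooth kernels on a lattice. Kawaguchi et al. (2015) give exponential bounds for a tree search under local smoothness conditions. Grill et al. (2018) optimize Brownian motion to accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ evaluations. Such bounds identify an exact maximizer only once the error is below the gap between the two best values, and on a general finite set this gap can be arbitrarily small. Wüthrich et al. (2021) allow arbitrary covariances on $N$ points, but need a number of evaluations polynomial in $N$.

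The benchmark for the second question is pure adaptive search (Zabinsky and Smith, 1992), which draws each point uniformly from the set of better points. It is an idealization, because that set is unknown.

Theorem 1 answers the first question with a bound that is polylogarithmic in $N$ and uniform over all $N$-point sets. Theorem 2 shows that, for sufficiently smooth priors, BPS asymptotically implements pure adaptive search. For Matérn priors with $\nu>2$, it also shows that $\nu=d/2$ is the threshold for this behavior. To our knowledge, both results are new.

Several ingredients are known. The posterior density of $x_M$ is proportional to the probability of improvement (Kushner, 1964). Benassi et al. (2012) use this density to place candidates, and Brookes et al. (2019) use related densities for design. Filtering a random stream of candidates appears in Freund et al. (1997) and Malherbe and Vayatis (2017). Lemma 1 is the determinant argument of DeVore et al. (2013). Lemma 3 is an anti-concentration estimate in the spirit of Chernozhukov et al. (2015), applied to the mass of a level set.

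## 2. Methodology

### 2.1. Review of the OBCGP

Let $f$ be a centered GP on $\Omega=[0,1]^d$ with continuous paths and $k(x,x)=1$. The kernel $k$ is known, and is either a Matérn kernel with smoothness $\nu$ or the squared exponential (SE) kernel. Observations are noiseless. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

The OBCGP gives $f(x_M)$ a density $\pi$ on $(l_p,\infty)$ and lets $f$ follow the conditional GP given $f(x_M)$. By Bayes' rule, the likelihood of $x_M=x$ given data $D$ is proportional to

$$\mathbb E\left[\frac{\pi(f(x))}{\varphi(f(x))}\,\middle|\,D\right],\tag{1}$$

where the expectation is under the ordinary GP posterior. Jeong and Kim (2021) use a shifted exponential $\pi$ and allow other densities with the same support.

### 2.2. Better-Point Sampling

We take $\pi$ to be $\varphi$ truncated to $(l_p,\infty)$. Then Eq. (1) is proportional to

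$$p(x)=\mathbb P(f(x)>l_p\mid D).$$

Give $x_M$ a prior $\rho$, which may be any probability measure on $\Omega$. BPS evaluates a draw from the posterior $p(x)\rho(dx)/\int p\,d\rho$, updates $D$ and $l_p$, and repeats. Initially $l_p=-\infty$. We measure progress by the mass of better points, $V(l_p)$, where

$$V(u)=\rho\{x:f(x)>u\}.$$

## 3. Inference by Scanning Candidates

BPS can be run by rejection sampling. Let $X_1,X_2,\dots$ be independent candidates drawn from $\rho$. Let $\mathcal F_i$ be the history before candidate $i$. Let $\mu_i,\sigma_i,l_i,p_i$ be the corresponding posterior mean, posterior standard deviation, best value and probability of improvement. Candidate $i$ is evaluated with probability $p_i(X_i)$ and skipped otherwise. The evaluated candidates are exactly a run of BPS.

Write $V_i=V(l_i)$, and let $n(m)$ be the number of evaluations among the first $m$ candidates. Since $\int p_i\,d\rho=\mathbb E[V_i\mid\mathcal F_i]$ and $V_i$ is nonincreasing,

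$$\mathbb E\,n(m)=\sum_{i\le m}\mathbb EV_i\ \ge\ m\,\mathbb EV_{m+1}.\tag{2}$$

A bound on the number of evaluations is therefore also a bound on the remaining mass of better points.

## 4. Evaluation Bounds

### 4.1. Arbitrary Candidate Sets

**Theorem 1.** *Let $k$ be a Matérn kernel with $\nu>1$ and put $\kappa=5+2d/\nu$, or let $k$ be the SE kernel and put $\kappa=d+1$. There is a constant $C$, depending only on $k$ and $d$, such that the following hold.*

*(a) For every probability measure $\rho$ on $\Omega$ and every $m\ge2$,*
$$\mathbb E\,n(m)\le C(\log m)^\kappa,\qquad \mathbb EV_{m+1}\le C(\log m)^\kappa/m.$$

*(b) If $\rho$ is uniform on any set of $N\ge2$ points, then BPS evaluates the best of these points after at most $C(\log N)^\kappa$ evaluations in expectation.*

All proofs are in the Supplementary Materials. Random search with $m$ evaluations leaves an expected better mass of at most $1/(m+1)$. BPS matches this, up to logarithms, while evaluating only polylogarithmically many of the $m$ candidates. The points in (b) may be clustered at any number of arbitrarily small scales.

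### 4.2. Pure Adaptive Search

Now let $\rho$ be uniform on $\Omega$, and let $f^*=\max f$. After $n$ evaluations, let $l^{(n)}$ be the best value and $V^{(n)}=V(l^{(n)})$. Let $F^{(n)}$ be the number of *failures*, that is, evaluations that did not improve the best value. Let $\delta_n$ be the total variation distance between the distribution from which BPS draws its next point and the uniform distribution on $\{f>l^{(n)}\}$.

Pure adaptive search has $F^{(n)}=\delta_n=0$. Its $\log(1/V^{(n)})$ is a sum of $n$ independent standard exponential variables, and so is asymptotic to $n$.

**Theorem 2.** *Let $\rho$ be uniform on $\Omega$. Let $k$ be a Matérn kernel with $\nu>2$, or the SE kernel, for which we set $\nu=\infty$. The following hold almost surely as $n\to\infty$.*

*(a) If $\nu>d/2$, then*
$$1+F^{(n)}=n^{d/(2\nu)+o(1)},\qquad \frac1n\sum_{t<n}\delta_t\to0,\qquad \frac1n\log V^{(n)}\to-1.$$
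*Moreover, $n^{-1}\log(f^*-l^{(n)})\to-1/(d-d_0/2)$, where $d_0$ is the dimension of the smallest face of $\Omega$ containing the maximizer.*

*(b) If $\nu<d/2$, then $F^{(n)}/n\to1$ and $\log(1/V^{(n)})=n^{2\nu/d+o(1)}$.*

For an interior maximizer, (a) gives simple regret $e^{-(2/d+o(1))n}$. In this range of smoothness, this removes the factor $(\log n)^{d/4}$ from the bound of de Freitas et al. (2012). It also holds with probability one, needs no lattice, and gives the exact constant in the exponent.

The threshold in $\nu$ comes from exploration. Over $m$ candidates, BPS makes about $(\log m)^{d/(2\nu)}$ failures to rule out hidden peaks, whereas random search sets about $\log m$ records.

## 5. Behavior of the Maximum Likelihood Estimate

Theorem 1 does not survive replacing the posterior draw by the estimate. The likelihood favors small, safe improvements.

**Proposition 1.** *Let $d=1$ and let $k$ be a Matérn kernel with $1<\nu<2$. Let $\pi$ be either the truncated normal density or a shifted exponential density with a fixed mean excess $\lambda$. Consider the rule that always evaluates the unevaluated point maximizing Eq. (1). For every $N\ge3$, there is an $N$-point set, with two initial points, on which this rule evaluates the best point last with probability at least $1/4$.*

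This concerns evaluating the estimate directly. It makes no claim about the OBCGP combined with another acquisition function.

## 6. Conclusion

We studied the rule that samples and evaluates the better point of the OBCGP. Under the assumptions of Theorem 1, it finds the best of any $N$ points in polylogarithmically many expected evaluations. Under those of Theorem 2(a), it asymptotically performs pure adaptive search.

The results count evaluations rather than arithmetic, and they assume a known kernel, exact sampling and no noise. We do not claim that the exponent $\kappa$ is optimal. Theorem 1 for $\nu\le1$, and Theorem 2 for $\nu\le2$ or $\nu=d/2$, remain open.

# Supplementary Materials

## A. Auxiliary Lemmas

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, and let $k_x=k(x,\cdot)$. The posterior standard deviation at $x$ is the distance from $k_x$ to the span of the $k_y$ at evaluated points $y$. Equivalently, it is the largest $g(x)$ over $g$ in the unit ball of $\mathcal H$ that vanish at those points.

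We identify $k_x$ with $e^{i\omega\cdot x}\in L^2(\hat k)$, where $\hat k$ is the spectral density. For a Matérn kernel, $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. Constants $c,C>0$ may change between lines. In Sections A and B, they depend only on $k$ and $d$.

**Lemma 1.** *Let $0<2\epsilon<s\le B$. Suppose that $w_1,\dots,w_n\in\mathcal H$ have norm at most $B$ and lie within $\epsilon$ of a subspace of dimension $q\ge1$. Suppose also that each $w_j$ is at distance at least $s$ from the span of its predecessors. Then*
$$n\le q\,\frac{\log(B/\epsilon)}{\log(s/(2\epsilon))}.$$

*Proof.* The right side is at least $q$, so assume $n>q$. The Gram determinant is at least $s^{2n}$. The $q$ largest eigenvalues of the Gram matrix sum to at most $nB^2$, and the others sum to at most $n\epsilon^2$. By the AM–GM inequality,
$$s^{2n}\le(nB^2/q)^q\,\bigl(n\epsilon^2/(n-q)\bigr)^{n-q}\le2^nB^{2q}\epsilon^{2(n-q)}.$$
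Taking logarithms gives the claim. ∎

For distinct $x,y$, put $w_{x,y}=(k_x-k_y)/|x-y|$.

**Lemma 2.**

*(a) For a Matérn kernel, the $k_x$ with $x$ in a cube of side $h$ lie within $Ch^\nu$ of a subspace of dimension at most $C$. For the SE kernel, this holds for every fixed $\nu>0$, with $C$ depending on $\nu$.*

*(b) For $\nu>1$ or the SE kernel, $c\le\|w_{x,y}\|\le C$ for all distinct $x,y\in\Omega$.*

*(c) For a Matérn kernel with $\nu>1$, put $\gamma=\min\{1,(\nu-1)/2\}$. The $w_{x,y}$ with $x,y$ in a ball of radius $h$ lie within $Ch^\gamma$ of a subspace of dimension $d$.*

*(d) For the SE kernel and every integer $t\ge1$, all $w_{x,y}$ with $x,y\in\Omega$ lie within $Ce^{-t}$ of a subspace of dimension at most $(t+1)^d$.*

*Proof.* For (a), we may assume $h\le1$. On $|\omega|\le1/h$, approximate $e^{i\omega\cdot x}$ by its Taylor polynomial in $x$ of degree $\lfloor\nu\rfloor$ about the center of the cube. Elsewhere, approximate it by zero. The squared error is at most
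$$C\int\min(1,h|\omega|)^{2\lfloor\nu\rfloor+2}\,\hat k(\omega)\,d\omega\le Ch^{2\nu}.$$

For the rest, note that $w_{x,y}$ is the average of $i(\omega\cdot v)e^{i\omega\cdot z}$ over $z$ in the segment from $y$ to $x$, where $v$ is the unit direction of the segment. This gives the upper bound in (b). The lower bound follows by integrating $|e^{i\omega\cdot(x-y)}-1|^2$ over $|\omega|\le d^{-1/2}$.

For (c), replace $z$ by the center of the ball. The error is at most $2h^\gamma|\omega|^{1+\gamma}$, and $|\omega|^{1+\gamma}\in L^2(\hat k)$.

For (d), expand $e^{i\omega\cdot z}$ about $z=0$ to degree $t-1$. The error is at most $|\omega|(\sqrt d|\omega|)^t/t!\le e^{-t}|\omega|\exp(e\sqrt d|\omega|)$, which has norm at most $Ce^{-t}$. ∎

Divide a cube into subcubes of side at most $cs^{1/\nu}$, and apply Lemmas 1 and 2(a) with $\epsilon=s/4$. For $s\le1$, the number of evaluations in a cube of side $h$ that are made with posterior standard deviation at least $s$ is then at most

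$$C\,(1+h^ds^{-d/\nu})\log(4/s).\tag{3}$$

Fix a smooth $\psi$ that equals $1$ on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. For a Matérn kernel and $h\le1$, translates $\psi_j$ of $\psi(\cdot/h)$ with disjoint supports satisfy

$$\Bigl\|\sum_jc_j\psi_j\Bigr\|^2\le Ch^{-2\nu}\sum_jc_j^2.\tag{4}$$

Indeed, the squared Sobolev norm of integer order $t$ is at most $Ch^{d-2t}\sum c_j^2$. Hölder's inequality in the Fourier domain extends this to $t=\nu+d/2$, which is equivalent to the norm of $\mathcal H$.

For a dyadic $h\le1$ and $\tau>0$, define the truncated mass
$$G_{h,\tau}(u)=\sum_Q\min\bigl\{\tau,\ \rho(Q\cap\{f>u\})\bigr\}\le V(u).$$
The sum runs over the half-open dyadic cubes $Q$ of side $h$ that meet $\Omega$.

**Lemma 3.** *Let $k$ be a Matérn kernel and let $\rho$ be arbitrary. If $u\in\mathbb R$, $\Lambda\ge1+d\log(2/h)$ and $0<\eta\le c/\sqrt\Lambda$, then with probability at least $1-2^{d+1}e^{-\Lambda}$,*
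$$G_{h,\tau}(u-\eta h^\nu)-G_{h,\tau}(u)\le C\bigl(\eta\sqrt\Lambda\,G_{h,\tau}(u)+\tau\Lambda\bigr).$$

*Proof.* Split the cubes into $2^d$ classes according to the parities of their indices. It suffices to prove the inequality for the sum over one class, with failure probability $2e^{-\Lambda}$.

Let $\psi_Q$ be the translate of $\psi(\cdot/h)$ that equals $1$ on $Q$. Within a class, these functions have disjoint supports. By Eq. (4), for $b=c_1h^\nu$ with $c_1$ small, the kernel $k-b^2\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite. We may therefore write
$$f=g+b\sum_Q\xi_Q\psi_Q,$$
where the $\xi_Q$ are independent standard normal variables, independent of the continuous GP $g$. On $Q$, we have $f=g+b\xi_Q$. Condition on $g$.

Let $B_Q$ be the term of $Q$ in $G_{h,\tau}(u)/\tau$, and let $A_Q+B_Q$ be its term in $G_{h,\tau}(u-\eta h^\nu)/\tau$. Both $A_Q$ and $B_Q$ lie in $[0,1]$ and depend only on $\xi_Q$. Put $\theta=\eta/c_1$. By the layer cake formula, there are thresholds $z_Q(s)\in(-\infty,\infty]$ with
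$$A_Q+B_Q=\int_0^1\mathbf 1\{\xi_Q>z_Q(s)\}\,ds,\qquad B_Q=\int_0^1\mathbf 1\{\xi_Q>z_Q(s)+\theta\}\,ds.$$

We may assume $4\theta\sqrt\Lambda\le1$. For every $z$,
$$\bar\Phi(z)-\bar\Phi(z+\theta)\le8\theta\sqrt\Lambda\,\bar\Phi(z+\theta)+e^{-\Lambda}.$$
For $z\ge\sqrt{2\Lambda}$, the last term suffices. For smaller $z$, use that the hazard rate $\varphi/\bar\Phi$ is at most $4\sqrt\Lambda$ on $[z,z+\theta]$.

Put $A=\sum A_Q$ and $B=\sum B_Q$. There are at most $(2/h)^d\le e^{\Lambda}$ cubes, so $\mathbb EA\le8\theta\sqrt\Lambda\,\mathbb EB+1$. Independence gives $\mathbb Ee^{A}\le e^{2\mathbb EA}$ and $\mathbb Ee^{-B}\le e^{-\mathbb EB/2}$. Hence, outside probability $2e^{-\Lambda}$, we have $A\le2\mathbb EA+\Lambda$ and $\mathbb EB\le2(B+\Lambda)$. Together these give $A\le32\theta\sqrt\Lambda\,B+11\Lambda$. ∎

**Lemma 4.** *Let $(\mathcal G_i)$ be a filtration and let $E_i\in\mathcal G_{i+1}$ be events. Put $A_m=2+\sum_{i\le m}\mathbb P(E_i\mid\mathcal G_i)$.*

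*(a) Almost surely, $A_m\asymp2+\sum_{i\le m}\mathbf 1_{E_i}$.*

*(b) Let $Y_i\ge0$ be random variables, not necessarily adapted, with $\mathbb E[Y_i\mid\mathcal G_i]\le2\mathbb P(E_i\mid\mathcal G_i)$. Then almost surely $\sum_{i\le m}Y_i=O(A_m\log^2A_m)$.*

*Proof.* Part (a) is Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). For (b), the series $\sum_iY_i/(A_i\log^2A_i)$ has expectation at most $2\int_2^\infty dx/(x\log^2x)<\infty$. It is therefore almost surely finite, and $A_i\le A_m$ for $i\le m$. ∎

## B. Proof of Theorem 1

Since $n(m)\le m$, we may assume that $m$ is large. Put $L=\log m$ and $a=\sqrt{6L}$. We bound the number of evaluations deterministically, except for those in sets whose mass is at most about $V_i/2$. Eq. (2) then absorbs the exceptions.

**Step 1: A good event.** Outside probability $C/m$, the following hold:

1. $\max|f|\le m$.
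2. $|f(X_i)-f(X_j)|\ge m^{-3}|X_i-X_j|$ for all $i,j\le m$.
3. Every evaluated $X_i$ with $i\le m$ satisfies $f(X_i)\ge l_i-2a\sigma_i(X_i)$.

The first follows from Markov's inequality. The second follows from Lemma 2(b) and a union bound, because the candidates are independent of $f$. For the third, an error $|f-\mu_i|>a\sigma_i$ at $X_i$ has probability at most $m^{-3}$. A candidate with $\mu_i+a\sigma_i<l_i$ is also evaluated with probability at most $m^{-3}$.

For $i\ge2$, call $x$ *doubtful* at step $i$ if $l_i-2a\sigma_i(x)\le f(x)\le l_i$. On the good event, every failure is doubtful. Let $y$ be the best evaluated point at the time of a failure $X_i$. Then $X_i\ne y$, because $p_i(y)=0$, and condition 2 gives

$$\sigma_i(X_i)\ge m^{-4}|X_i-y|.\tag{5}$$

Thus $w_{X_i,y}$ is at distance at least $m^{-4}$ from the span of the $k_x$ at earlier evaluations. That span contains the vectors $w$ of all earlier failures.

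**Step 2: Improvements.** If $V_i>1/m$, let
$$S_i=\{x:f(x)>l_i,\ V(f(x))>\tfrac34V_i\}.$$
Otherwise, let $S_i=\{f>l_i\}$. In both cases $\rho(S_i)\le V_i/4+1/m$. An improving evaluation outside $S_i$ multiplies a mass larger than $1/m$ by at most $3/4$. There are only $O(L)$ such evaluations.

**Step 3: Failures for the SE kernel.** Apply Lemma 1 to the vectors $w_{X_i,y}$ with $s=m^{-4}$ and $\epsilon=s/4$. Lemma 2(d) with $t=O(L)$ gives $q=O(L^d)$, so there are $O(L^{d+1})$ failures. For this kernel, put $Z_i=\emptyset$ and go to Step 6.

**Step 4: Heavy cubes for a Matérn kernel.** Let $h_0=2^{-J}$ be the largest dyadic number with $h_0^\gamma\le m^{-5}$, so that $J=O(L)$. For a small constant $c_2$, put
$$\eta=c_2L^{-3/2},\qquad\tau_r=c_2r/L^2.$$

We add a fourth condition to the good event. For all dyadic $h\in[h_0,1]$, all dyadic $r\in[1/m,1]$, and all $|u|\le m$ with $V(u)\le r$,

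$$G_{h,\tau_r}(u-\eta h^\nu)-G_{h,\tau_r}(u)\le\frac{r}{8(J+1)}.\tag{6}$$

To obtain it, apply Lemma 3 with $2\eta$ in place of $\eta$, at every level $u'\in\eta h^\nu\mathbb Z$ with $|u'|\le m+1$. There are $m^{O(1)}$ triples $(h,r,u')$, so some $\Lambda=O(L)$ makes the total failure probability at most $1/m$.

Given $u$, choose $u'\in[u,u+\eta h^\nu)$. By monotonicity, the left side of Eq. (6) is at most $C(\eta\sqrt L\,r+\tau_rL)=2Cc_2r/L$. For large $m$, the constant $C$ does not depend on $c_2$. A small enough $c_2$ therefore gives Eq. (6).

Let $r_i$ be the smallest power of two that is at least $\max(V_i,1/m)$. Call a dyadic cube $Q$ of side $h\in[h_0,1]$ *heavy* at step $i$ if
$$\rho(Q\cap\{f>l_i-\eta h^\nu\})\ge\tau_{r_i},$$
and *light* otherwise.

By Eq. (6), $G_{h,\tau_{r_i}}(l_i-\eta h^\nu)\le2r_i$. So there are at most $2L^2/c_2$ heavy cubes of each side. While $r_i$ stays constant, $l_i$ can only increase, so no new cube becomes heavy. There are $O(L)$ values of $r_i$ and $O(L)$ sides. Hence only $O(L^4)$ cubes are ever heavy.

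**Step 5: Failures for a Matérn kernel.** By Eq. (3), there are $O(L^{1+2d/\nu})$ evaluations with $2a\sigma_i(X_i)\ge\eta$.

For a doubtful point $x$ with $2a\sigma_i(x)<\eta$, let $h$ be the smallest dyadic number in $[h_0,1]$ with $2a\sigma_i(x)<\eta h^\nu$. Assign $x$ to the dyadic cube of side $h$ that contains it. Then $l_i-\eta h^\nu<f(x)\le l_i$.

Let $Z_i$ be the set of doubtful points assigned to light cubes. In a light cube, the truncation at $\tau_{r_i}$ is inactive at both levels in Eq. (6). Summing that equation over the $J+1$ sides gives
$$\rho(Z_i)\le r_i/8\le(V_i+1/m)/4.$$

It remains to count the failures assigned to a single cube of side $h$.

- If $h>h_0$, minimality of $h$ gives $\sigma_i(X_i)\ge\eta(h/2)^\nu/(2a)$. Since $a/\eta=O(L^2)$, Eq. (3) bounds the count by $O(L^{1+2d/\nu})$.
- If $h=h_0$, Eq. (5) gives $|X_i-y|\le m^4h_0^\nu\le h_0$. So all the pairs $(X_i,y)$ lie in one ball of radius $Ch_0$. By Lemma 2(c), their vectors $w_{X_i,y}$ lie within $Cm^{-5}\le m^{-4}/4$ of a subspace of dimension $d$. Lemma 1 bounds the count by $O(L)$.

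Multiplying by the number of cubes that are ever heavy, we find $O(L^{5+2d/\nu})$ failures with $X_i\notin Z_i$.

**Step 6: Conclusion.** On the good event,
$$n(m)\le CL^\kappa+\sum_{i=2}^m\mathbf 1\{X_i\in S_i\cup Z_i\}.$$

The sets $S_i$ and $Z_i$ are determined by $f$ and $\mathcal F_i$, and $X_i$ is independent of both. Condition 1 and Eq. (6) depend only on $f$, and under them $\rho(S_i\cup Z_i)\le V_i/2+2/m$. Outside the good event, we use $n(m)\le m$. By Eq. (2),
$$\mathbb E\,n(m)\le CL^\kappa+\tfrac12\sum_{i\le m}\mathbb EV_i=CL^\kappa+\tfrac12\mathbb E\,n(m).$$
This and Eq. (2) prove (a).

For (b), note that BPS never repeats a point. The number of evaluations up to and including the best point is therefore at most $n(m)+N\,\mathbf 1\{V_{m+1}\ge1/N\}$. By Markov's inequality and Eq. (2), its expectation is at most $(1+N^2/m)\,\mathbb E\,n(m)$. Take $m=N^2$. ∎

## C. Proof of Theorem 2

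All statements in this section hold almost surely, and constants may depend on the realization. Let $F(m)$ be the number of failures among the first $m$ candidates. Put $\Delta=f^*-f$ and $\epsilon_i=f^*-l_i$.

**Step 1: The remaining volume.** For $x\neq y$, we have $f(x)\ne f(y)$ almost surely. By Fubini's theorem, every level set of $f$ is null. Given $f$, the variables $V(f(X_i))$ are therefore independent and uniform on $(0,1)$. By Borel–Cantelli, they eventually exceed $1/(i\log^2i)$, and $V_{m+1}\ge\min_{i\le m}V(f(X_i))$.

In the other direction, Theorem 1(a), Markov's inequality and Borel–Cantelli give $V_{2^j+1}\le j^{\kappa+2}2^{-j}$ for large $j$. Hence

$$\log(1/V_{m+1})=\log m+O(\log\log m).\tag{7}$$

In particular, $l_i\to f^*$.

**Step 2: The shape of the peak.** We use two standard facts.

- A continuous GP on a compact set whose increments have nonzero variance has a unique maximizer $x^*$ (Kim and Pollard, 1990, Lemma 2.6).
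- Suppose the first and second derivatives of a centered GP at each point are jointly nondegenerate, and the second derivatives are Hölder continuous in mean square. Then its paths are Morse functions on the cube (Adler and Taylor, 2007, Corollary 11.3.2). This means that critical points within each face are nondegenerate, and the derivatives in the remaining coordinates are nonzero there.

Both apply, because $\hat k>0$ and $\nu>2$.

Write $x-x^*=h=(y,z)$, where $y$ consists of the $d_0$ coordinates along the face of $x^*$. Then
$$\Delta(x)=\sum_jc_j|z_j|+\tfrac12h^{\top}Ah+o(|h|^2),$$
where $c_j>0$ and $h^{\top}Ah\ge c|y|^2-C|z||h|$. Together with uniqueness, this gives $\Delta(x)\asymp|y|^2+|z|$ on $\Omega$. Near $x^*$, it also gives
$$\nabla\Delta(x)\cdot h=\Delta(x)+\tfrac12h^{\top}Ah+o(|h|^2)\ge\Delta(x)/2.$$

Integrating along rays, $\Delta(x^*+th)\le t^{1/2}\Delta(x)$ for $0\le t\le1$ and $x$ near $x^*$. Put $v(\epsilon)=\rho\{\Delta<\epsilon\}$, so that $V_i=v(\epsilon_i)$. For small $\epsilon$ and $0\le\theta\le1$, we obtain

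$$v(\epsilon)\asymp\epsilon^{d-d_0/2},\qquad v((1+\theta)\epsilon)\le(1+\theta)^{2d}v(\epsilon).\tag{8}$$

**Step 3: An upper bound on failures.** For the SE kernel, let $\nu>2$ be an arbitrary finite number in this step. Put $a_i=\sqrt{6\log(i+1)}$. By the estimates for condition 3 in Section B and Borel–Cantelli, all but finitely many failures satisfy
$$0\le\Delta(X_i)-\epsilon_i\le2a_i\sigma_i(X_i).$$

Choose $\beta>0$ with $\nu_1:=2+2\beta<\nu$. By Eq. (8), the shell $\{\epsilon_i\le\Delta<\epsilon_i+\epsilon_i^{1+\beta}\}$ has volume at most $CV_i^{1+\beta/d}$ for large $i$. By Eq. (7), these volumes are summable. Apply Lemma 4(a) in the filtration generated by $f$ and $\mathcal F_i$. It shows that only finitely many candidates fall in their shells.

Every other failure has $\Delta(X_i)-\epsilon_i\ge c\Delta(X_i)^{1+\beta}$, as one sees by treating $\Delta\le2\epsilon_i$ and $\Delta>2\epsilon_i$ separately. With $a=a_m$, all but boundedly many failures among the first $m$ candidates therefore satisfy

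$$\sigma_i(X_i)\ge c\,|X_i-x^*|^{\nu_1}/a.\tag{9}$$

Choose $\vartheta>1$, $\nu_2$ and $K$ with $\vartheta\nu_1<\nu_2<\nu$ and $K(\nu_2-\vartheta\nu_1)\ge2$. We count the evaluations satisfying Eq. (9) according to $r=|X_i-x^*|$. By Borel–Cantelli, $r\ge m^{-2}$ for all $i\le m$ once $m$ is large.

- The range $r\ge a^{-K}$ is covered by $O(\log a)$ annuli $R/2<r\le R$. In each, Eq. (3) with $s=cR^{\nu_1}/a$ gives $O(a^{d/\nu}\log a)$ evaluations.
- The range $m^{-2}\le r<a^{-K}$ is covered by $O(\log\log m)$ annuli $R^\vartheta<r\le R$ with $R\le a^{-K}$. In each, Eq. (9) gives $\sigma_i(X_i)\ge R^{\nu_2}$ for large $m$. Lemmas 1 and 2(a), with $s=R^{\nu_2}$ and $\epsilon=CR^\nu$, give $O(1)$ evaluations.

Thus $F(m)=O\bigl((\log m)^{d/(2\nu)}(\log\log m)^2\bigr)$.

**Step 4: A lower bound on failures.** Let $k$ be a Matérn kernel, and fix a closed cube $Q\subset\Omega$ with $x^*\notin Q$. Since $l_i\to f^*$, every sufficiently late evaluation in $Q$ is a failure. Before step $i$, the cube $Q$ therefore contains at most $F(i-1)+C$ evaluated points.

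Divide $Q$ into $O(1+F(i-1))$ congruent subcubes, at least half of which contain no evaluated point. By Eq. (4), a bump inside an empty subcube shows that $\sigma_i\ge c(1+F(i-1))^{-\nu/d}$ on a fixed fraction of that subcube. Also, $\|\mu_i\|_\infty\le\mathbb E[\|f\|_\infty\mid\mathcal F_i]$, and this convergent martingale is bounded along the realization.

It follows that, given $f$ and $\mathcal F_i$, a sufficiently late candidate is a failure with probability at least $\exp\bigl(-C(1+F(i-1))^{2\nu/d}\bigr)$. By Lemma 4(a), for large $m$,
$$2+F(m)\ge c\,m\exp\bigl(-C(1+F(m))^{2\nu/d}\bigr).$$
Hence $F(m)\ge c(\log m)^{d/(2\nu)}$. Put $\alpha=d/(2\nu)$, with $\alpha=0$ for the SE kernel. For both kernels, we have shown

$$1+F(m)=(\log m)^{\alpha+o(1)}.\tag{10}$$

**Step 5: Counting records.** Let $I(m)$ be the number of $i\le m$ with $f(X_i)>l_i$. Of these candidates, let $R(m)$ be evaluated and $M(m)$ be skipped. Then $n(m)=R(m)+F(m)$.

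Given $\mathcal F_i$, skipping an improving candidate and making a failure have the same probability, $\int p_i(1-p_i)\,d\rho$. By Lemma 4 and Eq. (10),

$$M(m)\le(\log m)^{\alpha+o(1)}.\tag{11}$$

If $X_i$ is the $t$th improving candidate, put $\zeta_t=\log\bigl(V_i/V(f(X_i))\bigr)$. Given $f$ and the past, an improving candidate is uniform on the set of better points. The $\zeta_t$ are therefore independent standard exponential variables. Their sum over the *evaluated* improving candidates is $\log(1/V_{m+1})$, which is asymptotic to $\log m$ by Eq. (7).

*Case $\alpha<1$.* Write $I=I(m)$. We have $\sum_{t\le I}\zeta_t\sim I$ and $\max_{t\le I}\zeta_t=O(\log I)$. The first relation gives $I\ge(1-o(1))\log m$. By Eq. (11), the skipped terms then sum to $O(M(m)\log I)=o(I)$. Hence $I\sim\log m$, and
$$n(m)=I(m)-M(m)+F(m)\sim\log m.$$
Take $m$ to be the index of the $n$th evaluation. Eqs. (7), (8) and (10) give all of (a) except the claim about $\delta_t$.

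For that claim, let $p$ be the probability of improvement after $t$ evaluations, and put $W=\int p\,d\rho$. Then
$$\delta_t\le W^{-1}\int\bigl|p-\mathbf 1\{f>l^{(t)}\}\bigr|\,d\rho.$$
Given the first $t$ evaluations, the right side has expectation $2W^{-1}\int p(1-p)\,d\rho$. This is twice the probability that the next evaluation fails. Lemma 4 gives $\sum_{t<n}\delta_t\le n^{\alpha+o(1)}=o(n)$.

*Case $\alpha>1$.* Fix $0<\chi<1-1/\alpha$. By Lemma 4(a), the number of $t\le I$ with $\zeta_t\le t^{-\chi}$ is $O(I^{1-\chi})$. Every other evaluated improvement contributes at least $I^{-\chi}$ to $\log(1/V_{m+1})$. Therefore
$$R(m)=O\bigl(I^{1-\chi}+I^\chi\log m\bigr).$$
Write $n=n(m)$. Eqs. (10) and (11) give $I\le n^{1+o(1)}$ and $\log m\le n^{1/\alpha+o(1)}$, so $R(m)=o(n)$. Thus $n\sim F(m)=(\log m)^{\alpha+o(1)}$, and Eq. (7) proves (b). ∎

## D. Proof of Proposition 1

Take $y_0=0$ and $y_j=\epsilon^{N-j}$ for $1\le j\le N-1$, with initial points $y_0$ and $y_1$. We fix $N$ and let $\epsilon\to0$.

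Let $g=f'(0)$, which is independent of $f(0)$. We work on the event $\{g>0\}$. For the exponential prior, we also require $f(0)<1/\lambda$. In both cases, the event has probability greater than $1/4$.

For $1<\nu<2$, the norm of $e^{i\omega y}-1-i\omega y$ in $L^2(\hat k)$ is $O(y^\nu)$. Hence $f(y_i)=f(0)+gy_i+O_P(y_i^\nu)$. With probability tending to one on our event, the values $f(y_i)$ increase with $i$.

Suppose that $y_0,\dots,y_j$ have been evaluated, and let $i>j\ge1$. Linear extrapolation from $y_0$ and $y_1$ gives $\sigma(y_i)\le Cy_i^\nu$. A bump of width comparable to $y_i$ gives the reverse inequality, by Eq. (4). Since $l_p=f(y_j)$,
$$\mu(y_i)-l_p=(g+o_P(1))\,y_i,\qquad\sigma(y_i)\asymp y_i^\nu.$$

For the truncated normal prior, Eq. (1) is increasing in $(\mu(y_i)-l_p)/\sigma(y_i)$. This ratio is of order $g\,y_i^{1-\nu}$, so it is largest at $i=j+1$.

For the exponential prior, put $Z=f(y_i)-l_p$. Up to a factor that does not depend on $i$, Eq. (1) equals
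$$\mathbb E\bigl[\mathbf 1\{Z>0\}\,e^{(l_p-1/\lambda)Z+Z^2/2}\,\big|\,D\bigr]=1-\bigl(1/\lambda-f(0)+o_P(1)\bigr)\,g\,y_i.$$
Here we used that $\mathbb P(Z\le0\mid D)$ decays faster than every power of $y_i$. This expression is also largest at $i=j+1$.

There are finitely many pairs $(i,j)$. With probability tending to one on our event, the rule therefore evaluates $y_2,y_3,\dots,y_{N-1}$ in this order, and the last of these is the best point. A sufficiently small $\epsilon$ proves the claim. ∎
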